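\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Sparse Volterra Models: Near-Linear-Time\\ Identification and the Price of White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Volterra filter of order $P$ and memory $L$ has on the order of $L^P$ coefficients. When only $s$ of them matter, compressed sampling shortens the data record, but its estimators still visit every coefficient. This work shows that the computational burden can be removed as well, and that the choice of input decides whether a longer record must be paid in return. For every fixed order, a single bounded input record is constructed from which an arbitrary filter is estimated, with an $\ell_2/\ell_2$ guarantee and at the minimax noise rate, using $\mathcal{O}(s\log L)$ outputs and $\mathcal{O}(s\log^2L)$ operations. The record has length $s+L$ up to logarithmic factors. For multilinear filters, a binary input makes all costs polynomial in $P$ too. White noise cannot match these inputs, provided that learning sparse parities with noise is hard. With uniform white noise, every estimator whose running-time exponent is independent of $P$ needs $\Omega(s^2)$ outputs, and this is tight up to logarithms for multilinear filters. With binary white noise, no record of polynomial length suffices. The lower bounds rest on an exact simulation of overlapping windows from independent parity examples.
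\end{abstract}

\section{Introduction}
Amplifiers, loudspeakers, and sensory neurons are routinely described by Volterra filters, that is, by polynomials of degree $P$ in the last $L$ input samples. Such a model has $M=\binom{L+P}{P}$ coefficients. Its size causes two difficulties: the experiment must be long, and fitting the model is expensive.

Kekatos and Giannakis \cite{KG11} addressed the first difficulty for filters with only $s$ nonzero coefficients. For $P=2$ and a uniform white input, they proved a restricted isometry property (RIP) with $\mathcal{O}(s^2\log L)$ outputs. For linear filters, nearly linear scaling in $s$ is known \cite{KMR14}. No RIP bound, however sharp, settles the second difficulty. The Lasso operates on $M$-dimensional vectors, and the recursive estimator of \cite{KG11} spends $\mathcal{O}(M^2)$ operations per sample. Kernel regression avoids this cost but, as stressed in \cite{KG11}, does not exploit sparsity. The question studied here is whether a short record and a cheap estimator can be had together.

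Three lines of work come close. Sparse Fourier and Walsh--Hadamard transforms \cite{KM93}, \cite{HIKP12}, \cite{SHV15}, \cite{AZKK19} recover sparse polynomials quickly, the best of them from nearly $s$ evaluations. They choose the evaluation points freely, whereas successive windows of a time series share all but one sample. Presenting the points one window at a time takes a record of length at least $sL$. Maximal-length sequences (m-sequences), and sums of them, do respect the window structure and admit fast transforms \cite{Su92}, \cite{BV94}, \cite{NV94}. Unless their periods are very long, though, different coefficients alias, and prior knowledge is needed to tell them apart. Finally, sparse polynomials can be learned from independent continuous inputs in time $g(P)\,\mathrm{poly}(s,L)$ \cite{APVZ14}, with a sample size polynomial in $s$. To our knowledge, no method for general $P$ has combined a record of length nearly $s+L$ with a running-time exponent independent of $P$.

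The first contribution is such a method (Section \ref{sec:real}). Each factor of a monomial is driven by its own randomly shifted copy of one m-sequence. The filter then hashes its own coefficients, and any two of them collide with the ideal probability. For fixed $P$, the number of outputs read is of optimal order, while the record length and the running time are optimal up to logarithms. The second contribution is a binary input for multilinear filters whose costs are also polynomial in $P$ (Section \ref{sec:binary}).

The third contribution shows that white noise is inherently worse (Section \ref{sec:white}). Under the usual hardness assumption for sparse parities, the scaling $s^2$, which arose in \cite{KG11} from Ger\v{s}gorin's theorem, is a true threshold for fast estimators. Such a conclusion does not follow from hardness for independent samples, since dependence between samples can make parities easy \cite{BMOS05}, \cite{CMM26}. The main step is an exact reduction from independent examples to a sliding-window record of any length. The longer proofs are collected in the Appendix.

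\emph{Notation:} Vectors are boldface. The vector $\br_{[K]}$ keeps $K$ entries of $\br$ of largest magnitude and zeroes the rest, and $\mathcal{E}_K(\br):=\|\br-\br_{[K]}\|_2$. Also, $[L]:=\{0,\ldots,L-1\}$ and $\e(t):=\exp(2\pi\mathrm{i}t)$. The letters $c,C$ denote absolute constants, and $C_P$ denotes a quantity at most $(2P)^{CP}$; all may change between occurrences. Running times count operations on real numbers and on $\mathcal{O}(P\log L)$-bit indices, and rounding is ignored.

\section{Problem Formulation}\label{sec:problem}
\subsection{The Model and the Cost of an Experiment}
Let $L\ge2$, $P\ge1$, and $1\le s\le M$. The filter to be identified is
\begin{equation}\label{eq:model}
y_n=\sum_{p=0}^P\ \sum_{0\le k_1\le\cdots\le k_p<L}h(k_1,\ldots,k_p)\prod_{i=1}^px_{n-k_i}+v_n
\end{equation}
where the $v_n\sim\mathcal{N}(0,\sigma^2)$ are independent of each other and of the input. The coefficients form $\bh\in\mathbb{R}^M$. The filter is \emph{multilinear} if no monomial repeats a lag, in which case it is written as
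\begin{equation}\label{eq:multi}
y_n=\sum_{S\subseteq[L],\,|S|\le P}h_S\prod_{k\in S}x_{n-k}+v_n.
\end{equation}
On $\pm1$ inputs, every filter reduces to this form.

An experiment applies one record $x_1,\ldots,x_T$ with $|x_n|\le1$, chosen without seeing any output. It then reads $N$ of the outputs $y_L,\ldots,y_T$. Its costs are $T$, $N$, and the running time of the estimator. Necessarily $T\ge N+L-1$, with equality when all outputs are read as in \cite{KG11}.

The designed records below are concatenations of \emph{segments}. An output is read only if its whole window lies in one segment. By time invariance, each segment can therefore be given its own time origin.

\subsection{A Benchmark}
Inputs will be compared on the following modest task.

\begin{definition}[Benchmark]\label{def:bench}
The filter is \eqref{eq:multi} with $\sigma=1$. Exactly $s$ coefficients are nonzero; each equals $1/\sqrt s$ and has $|S|=P$. An estimator solves the benchmark if, for every such filter, with probability at least $2/3$ it lists $s$ sets of which at least half are in the support.
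\end{definition}

It suffices to attain $\|\hat\bh-\bh\|_2\le1/2$ or $\|\hat\bh-\bh\|_1\le\sqrt s/2$, and to list the $s$ largest entries of $\hat\bh$. Indeed, each missed set can be paired with a wrongly listed one. Each pair contributes at least $1/\sqrt s$ to the $\ell_1$ error, and at least $1/(2s)$ to the squared $\ell_2$ error.

\section{Estimation with Designed Inputs}
\subsection{General Volterra Filters}\label{sec:real}
For $\bk\in[L]^p$, let $g_p(\bk)$ be the coefficient in \eqref{eq:model} of the sorted version of $\bk$, divided by the number of distinct rearrangements of $\bk$. This symmetric kernel defines the multilinear form
\[
G_p[u^1,\ldots,u^p](n):=\sum_{\bk\in[L]^p}g_p(\bk)\prod_{i=1}^pu^i_{n-k_i}.
\]
The form can be measured by polarization, a classical device \cite{Sc65}. The following version keeps the input real and bounded.

\begin{lemma}[Polarization]\label{le:polar}
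Let $1\le p\le P$, and let $u^1,\ldots,u^p$ be complex segments of equal length, bounded by one in modulus. There are $(P+1)4^p$ real segments of that length, bounded by one, whose noiseless outputs at time $n$ combine linearly to $G_p[u^1,\ldots,u^p](n)$. The weights are fixed, and their moduli sum to at most $60^P$.
\end{lemma}
\begin{IEEEproof}
Apply $x=\frac{\lambda}{p}\sum_i\mathrm{Re}(\zeta_iu^i)$ for all $\zeta\in\{\pm1,\pm\mathrm{i}\}^p$ and $\lambda\in\{0,1/P,\ldots,1\}$. The output is a polynomial in $\lambda$ of degree at most $P$. Lagrange interpolation extracts its coefficient of $\lambda^p$, with weights whose moduli sum to at most
\[
\sum_{j=0}^P\frac{(2P)^P}{j!(P-j)!}\le(4e)^P.
\]
That coefficient is $(2p)^{-p}G_p[w,\ldots,w](n)$, where $w=\sum_i(\zeta_iu^i+\bar\zeta_i\bar u^i)$. Expand it, multiply by $\prod_i\bar\zeta_i$, and average over $\zeta$. A term survives only if each index $i$ occurs an odd number of times. Each index then occurs exactly once, and it must occur unconjugated. The average is thus $p!(2p)^{-p}G_p[u^1,\ldots,u^p](n)$. Finally, $(2p)^p/p!\le(2e)^P$ and $8e^2<60$.
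\end{IEEEproof}

Identify $\bk$ with the integer $a=\sum_ik_iL^{i-1}\in[L^p]$, and set $\varsigma:=60^P\sigma$. Given a map $\pi$ from $[L^p]$ to $B$ buckets and a frequency $\omega$, a \emph{table} is the list of $B$ numbers
\begin{equation}\label{eq:table}
Z_j(\omega)=\sum_{a:\,\pi(a)=j}g_p(a)\,\e(\omega a)+\nu_j
\end{equation}
where, conditionally on the input, the $\nu_j$ have mean zero and $\E|\nu_j|^2\le\varsigma^2/B$. The next lemma obtains a table from a record of length proportional to $B+L$, instead of $BL$.

\begin{lemma}[Hashing through a sliding window]\label{le:hash}
For every $B=2^b$ there is a random map $\pi$ satisfying $\Pr(\pi(a)=\pi(a'))=1/B$ for all $a\ne a'$, with the following property. For any $\omega$, the table \eqref{eq:table} can be obtained from $C_P(B+L)$ input samples and $C_PB$ outputs, in $C_PB\log(2B)$ operations. Different tables use different outputs.
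\end{lemma}
\begin{IEEEproof}
Let $Q$ be the least power of two exceeding $\max(B,L)$. Let $\alpha$ generate $\F_Q^\times$, and put $\psi(z):=(-1)^{\Tr z}$, where $\Tr$ is the trace to $\F_2$. Draw $\beta_1,\ldots,\beta_p$ independently and uniformly from $\F_Q$, and define
\[
\gamma(a):=\sum_{i=1}^p\beta_i\alpha^{-k_i},\qquad
\pi(a):=\big(\Tr(\alpha^l\gamma(a))\big)_{l\in[b]}\in\F_2^b.
\]
If $a\ne a'$, then $\alpha^{-k_i}\ne\alpha^{-k_i'}$ for some $i$, because $\alpha$ has order $Q-1\ge L$. Hence $\gamma(a)-\gamma(a')$ is uniform. The elements $1,\alpha,\ldots,\alpha^{b-1}$ are linearly independent over $\F_2$ and the trace form is nondegenerate, so $\pi(a)-\pi(a')$ is uniform too.

Apply Lemma \ref{le:polar} to the segments
\[
u^i_n=\psi(\beta_i\alpha^n)\,\e(-\omega L^{i-1}n),\qquad -L<n\le Q-2.
\]
Up to a known factor of modulus one, $G_p[u^1,\ldots,u^p](n)$ equals $F(\alpha^n)$, where
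\[
F(z):=\sum_ag_p(a)\,\e(\omega a)\,\psi(z\gamma(a)).
\]
The value $F(0)$ is obtained likewise from segments of length $L$ with the factor $\psi$ omitted. Read only the $B$ values at $z=\sum_{l\in[b]}t_l\alpha^l$ for $\mathbf{t}\in\F_2^b$. At these points $\psi(z\gamma(a))=(-1)^{\mathbf{t}\cdot\pi(a)}$, so an inverse Walsh--Hadamard transform gives \eqref{eq:table}. Each $\nu_j$ is an average of $B$ independent errors of variance at most $\varsigma^2$.
\end{IEEEproof}

Once tables are available, they can be decoded with ideas from sparse recovery. The Appendix adapts the digit search of \cite{HIKP12} and the sparsity-halving scheme of \cite{GLPS12} to prove the first main result.

\begin{theorem}[Near-linear-time identification]\label{th:real}
For all $P,L,s$ and every integer $m\ge1$, there are a random input record and an estimator with
\[
N\le C_P\,m\,s\log L,\qquad T\le C_P\,m\,(s+L\log 2s)\log L
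\]
and running time at most $C_P\,m\,s\log^2L$, such that the following holds. For every $\bh\in\mathbb{R}^M$ and $\sigma\ge0$, with probability at least $0.9$,
\begin{equation}\label{eq:l2}
\|\hat\bh-\bh\|_2\le2\sqrt{P!}\;\|\bh-\bh_{[s]}\|_2+\frac{\sigma}{\sqrt m}.
\end{equation}
\end{theorem}

The estimate is returned as a list of its nonzero entries. The input, the positions to be read, and look-up tables for the maps $\pi$ are prepared beforehand, in time nearly linear in $T$.

\begin{remark}
An $s$-sparse filter is recovered exactly when $\sigma=0$. With noise, its squared error is at most $C_P\sigma^2s\log L/N$. For any regression matrix with entries bounded by one, the minimax risk is at least $c\sigma^2s\log(M/s)/N$ \cite{CD13}. The two agree in order when $P$ is fixed and $s\le M^{1-c}$. If also $s\ge L\log L$, the same is true with the entire record length $T$ in place of $N$.
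\end{remark}

\subsection{Binary Inputs and High Orders}\label{sec:binary}
Polarization costs a factor exponential in $P$ and requires many input levels. For multilinear filters, both drawbacks disappear if the shifted m-sequences are \emph{interleaved} instead of added. When the interleaving depth is a small random prime, the lags of a given monomial usually fall in different streams. Reduction modulo random primes is borrowed from sparse interpolation; see e.g., \cite{GS09}.

\begin{theorem}[Costs polynomial in the order]\label{th:binary}
For all $P,L,s$ and integers $m,R\ge1$, there are a random $\pm1$ input record and an estimator with $T\le Rm(s+L)(2P\log L)^C$, and with $N$ and running time at most $Rms(2P\log L)^C$, such that for every filter \eqref{eq:multi}
\begin{equation}\label{eq:l1}
\E\|\hat\bh-\bh\|_1\le2^{-R}\|\bh\|_1+18\|\bh-\bh_{[s]}\|_1+\sigma\sqrt{s/m}.
\end{equation}
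If $\bh$ is $s$-sparse and $\sigma=0$, then $\Pr(\hat\bh\ne\bh)\le s2^{-R}$.
\end{theorem}

The benchmark is solved by Theorem \ref{th:real} with $m=4$, and by Theorem \ref{th:binary} with $R=4$ and $m=100$.

\section{Identifiability with White Inputs}\label{sec:white}
In this section, $N$ consecutive outputs are observed, along with the input, under one of two assumptions:
\begin{description}
\item[(as1)] the $x_n$ are independent and uniform on $[-1,1]$, as in \cite{KG11}; or
\item[(as2)] the $x_n$ are independent and uniform on $\{\pm1\}$.
\end{description}

\subsection{A Computational Barrier}
\begin{definition}[Learning sparse parities with noise]
In $\mathrm{LSPN}(\ell,P)$, a set $S\subseteq[\ell]$ of size $P$ is hidden. Independent examples $(\mathbf{z},b)$ are available, where $\mathbf{z}$ is uniform on $\{\pm1\}^\ell$, and $b$ is $\prod_{k\in S}z_k$ flipped with probability $1/4$. The task is to find $S$ with probability at least $2/3$.
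\end{definition}

This is a basic problem of learning theory \cite{FGKP09}, and the known algorithms take time $\ell^{\Omega(P)}$; see e.g., \cite{Va15}. Toeplitz-structured parity problems have been used in cryptography as separate assumptions \cite{GRS08}. No such assumption is needed here, owing to the next lemma.

\begin{lemma}[Exact simulation of overlapping windows]\label{le:window}
Let $\epsilon:=1/(20\ell)$. From examples of $\mathrm{LSPN}(\ell,P)$, and without knowing $S$, one can generate in time $\mathcal{O}((N+\ell)\ell)$ an input obeying (as1), or (as2) if desired, together with labels $b_1,\ldots,b_N\in\{\pm1\}$ that are conditionally independent given the input and satisfy
\[
\E[b_n\mid x]=\epsilon\prod_{k\in S}x_{n-k}.
\]
\end{lemma}
\begin{IEEEproof}
Round $N$ up to a multiple $J\ell$, and form the blocks $I_j:=\{(j-1)\ell+1,\ldots,j\ell\}$ for $0\le j\le J$. Densities are taken with respect to the \emph{reference law}, under which the input is white and the labels are independent fair signs. Put
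\[
\xi_n:=b_n\prod_{k\in S}x_{n-k},\qquad \xi_A:=\prod_{n\in A}\xi_n.
\]
The desired density is $\prod_{n=1}^N(1+\epsilon\xi_n)$.

\emph{Step 1: Planting one example.} For a nonempty set $A$ of times, one example $(\mathbf{z},b)$ yields the density $1+\frac12\xi_A$ as follows. Draw all variables from the reference law. For $k\in[\ell]$, let $w_k:=\prod_{n\in A}x_{n-k}$, and draw independent signs $\zeta_k$ with means $|w_k|$. Let $n^*:=\max A$. For $k=\ell-1,\ldots,0$ in this order, reset the sign of $x_{n^*-k}$ so that $\sign w_k=\zeta_kz_k$. Since $x_{n^*-k}$ is the latest sample in $w_k$, later resets preserve this equality. Lastly, reset $b_{n^*}$ so that $\prod_{n\in A}b_n=b$.

Condition on the magnitudes, the untouched signs, and the $\zeta_k$. The $\ell+1$ reset signs are then a bijective function of $(\mathbf{z},b)$, which has density $1+\frac12b\prod_{k\in S}z_k$ relative to the uniform law. Their conditional density is therefore
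\[
1+\tfrac12\prod_{n\in A}b_n\prod_{k\in S}\zeta_k\sign w_k.
\]
Averaging over the $\zeta_k$ gives $1+\frac12\prod_{n\in A}b_n\prod_{k\in S}w_k=1+\frac12\xi_A$.

\emph{Step 2: One monomial per block.} Let $\delta:=(1+\epsilon)^\ell-1<1/16$. For $1\le j\le J$, independently draw a nonempty $A_j\subseteq I_j$ with probability $\epsilon^{|A_j|}/\delta$, by first drawing its size. Expanding the product over each block shows that
\[
\prod_{n=1}^N(1+\epsilon\xi_n)=\E_{A_1,\ldots,A_J}\prod_{j=1}^J(1+\delta\xi_{A_j}).
\]
It suffices to generate the density $\prod_j(1+\delta\xi_{A_j})$ for fixed sets $A_j$.

\emph{Step 3: Joining the blocks.} For an interval $\Gamma=\{i,\ldots,j\}\subseteq\{1,\ldots,J\}$, let $A_\Gamma:=\bigcup_{t\in\Gamma}A_t$, and call $\{i-1,\ldots,j\}$ its \emph{footprint}. Step 1 for $A_\Gamma$ involves only variables in the blocks of the footprint.

Independently mark each of the blocks $0,\ldots,J$ as \emph{open} with probability $\sqrt{2\delta}$, \emph{close} with probability $\sqrt{2\delta}$, \emph{continue} with probability $\delta$, and blank otherwise. This is possible because $2\sqrt{2\delta}+\delta<1$. Select $\Gamma=\{i,\ldots,j\}$ if block $i-1$ is marked open, blocks $i,\ldots,j-1$ continue, and block $j$ close. This has probability $2\delta^{|\Gamma|}$. Distinct intervals with intersecting footprints are never both selected, while intervals with disjoint footprints are selected independently.

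On each selected footprint, apply Step 1 to $A_\Gamma$ with a fresh example. Draw all other variables from the reference law. The resulting density is
\[
\E_{\rm marks}\prod_{\Gamma\ \rm selected}\big(1+\tfrac12\xi_{A_\Gamma}\big)
=\sum_{\mathcal{G}}\prod_{\Gamma\in\mathcal{G}}\delta^{|\Gamma|}\xi_{A_\Gamma}
\]
where $\mathcal{G}$ ranges over families of intervals with disjoint footprints. These families are exactly the decompositions of subsets of $\{1,\ldots,J\}$ into maximal intervals. The sum therefore equals $\prod_j(1+\delta\xi_{A_j})$.
\end{IEEEproof}

\begin{remark}
Reductions from parity learning to batches with dependent noise are known when the Fourier coefficients of the noise have small total mass \cite{LMZ25}. Steps 1 and 2 are of a similar kind, and alone they would reach only $N=\mathcal{O}(1/\epsilon)$. Step 3 removes this limit. Its selection rule is an instance of Shearer's extremal measure for the local lemma; see \cite{SS05}.
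\end{remark}

\begin{theorem}[The price of white noise]\label{th:hard}
Let $s$ exceed an absolute constant, and let $\ell\le\min(L,s^{1/3})$ satisfy $\binom{\ell}{P}\ge100s$. Suppose that an estimator solves the benchmark in time $\mathsf{t}$, either under (as1) with $N\le s^2/50$, or under (as2) with $N\le\exp(s^{1/4})$. Then $\mathrm{LSPN}(\ell,P)$ can be solved in time $\mathcal{O}(\mathsf{t}+(N+L)Ps\log s)$.
\end{theorem}

To interpret the theorem, take $s=L$. Call an estimator \emph{fast} if its running time and $N$ are at most $g(P)L^C$, for some function $g$ and a constant $C$ independent of $P$.

\begin{corollary}\label{co:hard}
Assume that $\mathrm{LSPN}(\ell,P)$ cannot be solved in time $g(P)\ell^C$ for any $g$ and $C$. Then no fast estimator solves the benchmark for all $P\ge4$ and all large $s=L$ under (as1) with $N\le s^2/50$. Under (as2), no fast estimator does so at all.
\end{corollary}
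\begin{IEEEproof}
Apply Theorem \ref{th:hard} with $s=L=\ell^3$. Its conditions hold if $P\ge4$ and $\ell$ exceeds a threshold depending on $P$. In the remaining cases, exhaustive search takes time $g(P)\ell^C$.
\end{IEEEproof}

On the same instances, the inputs of Theorems \ref{th:real} and \ref{th:binary} make both the record length and the running time linear in $s$ up to logarithms.

\subsection{A Matching Estimator}
The exponent two in Corollary \ref{co:hard} cannot be raised. The estimator that shows this grows monomials one lag at a time, guided by correlations with $y_n^2$. The idea comes from \cite{APVZ14}; see also the sieve of \cite{BMOS05}. What needs proof is that $s^2$ outputs suffice, up to logarithms, despite the overlap of the windows.

\begin{theorem}[Quadratic records suffice]\label{th:upper}
Assume (as1), and let the filter \eqref{eq:multi} be $s$-sparse with $\|\bh\|_2\le1$ and $\sigma\le1$.
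\begin{enumerate}
\item[(i)] For every $\eta\in(0,1)$, there is a constant $C_{P,\eta}$ such that, if $N\ge C_{P,\eta}s^2\log^{8P}L$, an estimator running in time $C_{P,\eta}NLs$ attains $\|\hat\bh-\bh\|_2\le\eta$ with probability at least $0.9$.
\item[(ii)] If $N\ge C_Ps\log^{4P}L$, the benchmark is solved by cross-correlating the output with all $\binom LP$ monomials, as in \cite{LS65}.
\end{enumerate}
\end{theorem}

Part (i) gives a fast estimator, since $\log^{8P}L\le g(P)L$ for a suitable $g$. Part (ii) confirms that the barrier is computational. Records of length between roughly $s$ and $s^2$ determine the support, but under the assumption of Corollary \ref{co:hard}, no fast estimator finds it.

\section{Conclusions}
Sparsity removes the computational as well as the statistical curse of dimensionality from Volterra identification, provided that the input is designed for the purpose. Sums of randomly shifted m-sequences give the minimax rate in near-linear time for every fixed order. Interleaved m-sequences make the costs polynomial in the order for multilinear filters. In contrast, if sparse parities are hard, fast estimation needs a quadratically longer record with uniform white noise, and is impossible with binary white noise.

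The guarantees hold for each fixed filter, not simultaneously for all filters as RIP bounds do. The constants have not been optimized, and no numerical tests are reported. It remains open whether the record can be shortened to $L+s\,\mathrm{polylog}\,L$ when $s\ll L$, while retaining near-linear running time.

\appendix
Two decoding lemmas precede the proof of Theorem \ref{th:real}. Fix $p$, and let $U:=L^p$. Known terms can be subtracted from \eqref{eq:table}, so tables of any residual $\br=\bg_p-\hat\bg$ are available. All frequencies and maps below are drawn before the experiment.

\begin{lemma}[Location]\label{le:locate}
Fix $\pi$, $\br$, and $0<\epsilon\le1/2$. Using $\mathcal{O}(\log(U/\epsilon))$ tables, one can assign to each bucket at most one index, in $\mathcal{O}(\epsilon^{-1}\log^2(U/\epsilon))$ operations per bucket, so that the following holds. If $r_a\ne0$ and
\begin{equation}\label{eq:dominant}
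\sum_{a'\ne a:\,\pi(a')=\pi(a)}|r_{a'}|^2+\frac{\varsigma^2}{B}\le10^{-4}|r_a|^2
\end{equation}
then $a$ is assigned to its bucket with probability at least $1-\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $D:=\lceil\lceil\log_2U\rceil/\epsilon\rceil$ and $J:=\lceil\log_DU\rceil$, and write $a=\sum_{i=1}^Ja_iD^{i-1}$ with $a_i\in[D]$. For each $i$, perform $\lceil20\ln D\rceil$ independent tests. A test draws $\omega\in[0,1)$ and $w\in[D]$ uniformly and sets $\theta:=wD^{-i}$. In bucket $j$, it records the phase of $Z_j(\omega+\theta)/Z_j(\omega)$ as an element of $\mathbb{R}/\mathbb{Z}$.

Let $j=\pi(a)$. Both frequencies are uniform modulo one. At each, the mean-square difference between $Z_j$ and the contribution of $a$ is at most the left side of \eqref{eq:dominant}. With probability at least $0.98$, both differences are at most $|r_a|/10$. The recorded phase is then within $1/16$ of
\[
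\theta a\equiv\theta\,(a\bmod D^{i-1})+wa_i/D\pmod1.
\]
Say that the test \emph{votes} for $d\in[D]$ if the phase is within $1/16$ of this expression with $d$ in place of $a_i$. For $d\ne a_i$, the variable $w(d-a_i)/D$ is uniform on a nontrivial finite subgroup of $\mathbb{R}/\mathbb{Z}$, so it lies within $1/8$ of zero with probability at most $1/2$. Thus $a_i$ gets a vote with probability at least $0.98$, and any other digit with probability at most $0.52$.

Decode the digits in increasing order of $i$, choosing a digit that gets more than three quarters of the possible votes. Assign nothing if this fails or gives a result outside $[U]$. By Hoeffding's inequality, each of the $JD$ vote counts is on the wrong side of the threshold with probability at most $D^{-2}$. The failure probability is at most $J/D\le\epsilon$. The costs follow from $J\log D=\mathcal{O}(\log(U/\epsilon))$.
\end{IEEEproof}

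\begin{lemma}[Halving the sparsity]\label{le:halve}
Fix $\br$, $1\le K\le U$, and $0<\epsilon\le1/2$. Using $\mathcal{O}(\log(U/\epsilon))$ tables of size $\mathcal{O}(K\epsilon^{-6})$, one can find a $K$-sparse $\mathbf{d}$ such that, with probability at least $1-20\epsilon$,
\[
\mathcal{E}_{\lfloor K/2\rfloor}(\br-\mathbf{d})+\varsigma\le(1+3\epsilon)\big(\mathcal{E}_K(\br)+\varsigma\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Delta:=\mathcal{E}_K(\br)+\varsigma$ and $\tau:=\epsilon\Delta/\sqrt K$, and let $H$ index $K$ largest entries of $\br$. Let $B$ and $B'$ be the least powers of two with $B\ge10^4K\epsilon^{-3}$ and $B'\ge B\epsilon^{-3}$.

Apply Lemma \ref{le:locate} with a fresh map into $B$ buckets, to get a list $\Lambda$ with $|\Lambda|\le B$. Consider $a\in H$ with $|r_a|>\tau$. It collides with another member of $H$ with probability at most $K/B\le\epsilon$. The rest of the left side of \eqref{eq:dominant} has mean at most $\Delta^2/B\le10^{-4}\epsilon|r_a|^2$. Hence $\Pr(a\notin\Lambda)\le3\epsilon$.

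Next take one table $Z'$ with a fresh map $\pi'$ into $B'$ buckets and a fresh uniform $\omega$. For $a\in\Lambda$, let $z_a:=Z'_{\pi'(a)}(\omega)\e(-\omega a)$. A collision with $H\setminus\{a\}$ has probability at most $K/B'$. The remaining error has mean square at most $\Delta^2/B'$. Therefore, also when $\Delta=0$,
\[
\Pr(|z_a-r_a|>\tau)\le K/B'+K/(\epsilon^2B')\le2\epsilon K/B.
\]
Let $\mathcal{F}$ consist of the $a\in H\setminus\Lambda$ with $|r_a|>\tau$ and the $a\in\Lambda$ with $|z_a-r_a|>\tau$. Then $\E|\mathcal{F}|\le5\epsilon K$, so $|\mathcal{F}|\le K/4$ with probability at least $1-20\epsilon$. Assume this event.

Let $V\subseteq\Lambda$ index the $K$ largest $|z_a|$, with $V=\Lambda$ if $|\Lambda|<K$. Let $\mathbf{d}$ equal $\mathbf{z}$ on $V$ and zero elsewhere. Put $H_1:=(H\cap\Lambda)\setminus V$. If $H_1$ is nonempty, then $|V|=|H|$, so there is an injection $\iota:H_1\to V\setminus H$. Discard the at most $\lfloor K/2\rfloor$ coordinates in $\mathcal{F}\cup\iota^{-1}(\mathcal{F})$. On the others,
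\[
|r_a-d_a|\le
\begin{cases}
\tau,&a\in V\cup(H\setminus\Lambda)\\
|r_{\iota(a)}|+2\tau,&a\in H_1\\
|r_a|,&a\notin H\cup V
\end{cases}
\]
where the middle line uses $|z_a|\le|z_{\iota(a)}|$. The entries of $\br$ appearing on the right have distinct indices, all outside $H$. The terms in $\tau$ form a vector of norm at most $\sqrt{5K}\tau\le3\epsilon\Delta$. The triangle inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:real}]
For each $1\le p\le P$, start from $\hat\bg_p=\mathbf{0}$ and $K_1:=\min(P!\,s,U)$. In round $t$, apply Lemma \ref{le:halve} to $\bg_p-\hat\bg_p$, with fresh tables and with parameters $K_t$ and $\epsilon_t:=1/(400Pt^2)$. Add $\mathbf{d}$ to $\hat\bg_p$, set $K_{t+1}:=\lfloor K_t/2\rfloor$, and stop when this is zero. Over all orders and rounds, the failure probability is at most $20P\sum_t\epsilon_t<0.09$. Since $\prod_t(1+3\epsilon_t)\le2$, success gives
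\[
\|\hat\bg_p-\bg_p\|_2\le2\big(\mathcal{E}_{K_1}(\bg_p)+\varsigma\big).
\]
Symmetrization multiplies sparsity by at most $P!$ and does not increase the $\ell_2$ norm. Thus $\sum_p\mathcal{E}_{K_1}(\bg_p)^2\le\mathcal{E}_s(\bh)^2$. Form $\hat\bh$ by summing $\hat\bg_p$ over rearrangements, which increases the error by a factor of at most $\sqrt{P!}$. Estimate the constant term by one response to a zero segment; its error is at most $10\sigma$ with probability at least $0.99$. Altogether, with probability at least $0.9$,
\[
\|\hat\bh-\bh\|_2\le2\sqrt{P!}\,\mathcal{E}_s(\bh)+C_P\sigma.
\]
Playing every segment $\lceil C_P^2\rceil m$ times and averaging the outputs gives \eqref{eq:l2}.

It remains to count costs before this repetition. There are at most $C_P\log2s$ rounds, each with $\mathcal{O}(P\log L)$ tables, and $\sum_tK_t\epsilon_t^{-6}\le C_Ps$. Lemma \ref{le:hash} then gives the bounds on $N$ and $T$. The transforms, the location steps, and the sorting cost $C_Ps\log^2L$ operations. The value $\pi(a)$ is a sum of $p$ precomputed vectors, one per lag. Subtracting the at most $2K_1$ known terms from every table therefore also costs $C_Ps\log^2L$.
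\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:binary}]
The estimator starts from $\hat\bh=\mathbf{0}$ and performs $R$ independent rounds, each of which keeps $\hat\bh$ $s$-sparse. One round is as follows.

\emph{Hashing.} Draw $q$ uniformly from the first $16P^2\lceil\log_2L\rceil$ primes. Call a set $S\subseteq[L]$ with $|S|\le P$ \emph{good} if its elements are distinct modulo $q$. A difference of two lags has at most $\log_2L$ prime factors, so a given set fails to be good with probability at most $1/32$. Let $B$ be the least power of two with $B\ge64s$. Take $Q,\alpha,\psi$ as in Lemma \ref{le:hash}, draw independent uniform $\beta_0,\ldots,\beta_{q-1}\in\F_Q$, and apply
\[
x_{ql-i}=\psi(\beta_i\alpha^l),\qquad i\in[q].
\]
At time $ql$, the monomial indexed by $S$ equals $\psi(\alpha^l\gamma(S))$, where
\[
\gamma(S):=\sum_{k\in S}\beta_{k\bmod q}\,\alpha^{-\lfloor k/q\rfloor}.
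\]
Two distinct good sets differ in some residue class $i$. The coefficient of $\beta_i$ in the difference of their $\gamma$ values is a power of $\alpha$ or a sum of two distinct powers, so it is nonzero. With $\pi$ defined from $\gamma$ as before, the two sets collide with probability $1/B$.

\emph{Masks.} Let $W\subseteq\mathbb{Z}$ have period $w$. Play $w$ copies of the segment, and in copy $i\in[w]$ negate $x_n$ whenever $i-n\in W$. Read the output at time $n$ from copy $n\bmod w$. Exactly the lags in $W$ are then negated. The point $z=0$ is supplied by a masked all-ones window. As in Lemma \ref{le:hash}, $B$ outputs and $\mathcal{O}(wq(B+L))$ inputs yield, for $\br=\bh-\hat\bh$,
\[
Z_j(W)=\sum_{S:\,\pi(S)=j}r_S(-1)^{|S\cap W|}+\nu_j(W),\qquad \E\,\nu_j(W)^2=\sigma^2/B.
\]
Use $W=\emptyset$ and all residue classes modulo $qt$ for $1\le t\le t_0$, where $t_0=\mathcal{O}(\log L)$ satisfies $\mathrm{lcm}(1,\ldots,t_0)\ge L$. Let $J\le1+qt_0^2$ be the number of masks. A good set meets each mask at most once, so its $J$ parities give its residues modulo every $qt$. These residues are matched across $t$ by their values modulo $q$, and the Chinese remainder theorem recovers the set.

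\emph{Update.} In bucket $j$, read parities from the signs of $Z_j(W)Z_j(\emptyset)$. If they are the parities of a good set, output that set with coefficient $Z_j(\emptyset)$. Add all outputs to $\hat\bh$ to get $\bu$, and replace $\hat\bh$ by $\bu_{[s]}$.

\emph{Error.} Let $H$ be the union of the supports of $\bh_{[s]}$ and the old $\hat\bh$, and put $E:=\|\bh-\bh_{[s]}\|_1$. Then $|H|\le2s$, and the entries of $\br$ outside $H$ have $\ell_1$ norm at most $E$. Call $S\in H$ \emph{isolated} if it is good and shares its bucket with no other good member of $H$. Each $S\in H$ fails to be isolated with probability at most $1/32+2s/B\le1/16$.

Let $d_j$ be $\max_W|\nu_j(W)|$ plus the sum of $|r_S|$ over bucket $j$, omitting its isolated set if there is one. If the bucket has an isolated set with $|r_S|>d_j$, that set is decoded correctly, and the bucket leaves an $\ell_1$ error of at most $2d_j$. Otherwise, both the content of the bucket and its output have $\ell_1$ norm at most $2d_j$. Hence
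\[
\E\|\bh-\bu\|_1\le4\,\E\sum_jd_j\le4\Big(\frac{\|\br\|_1}{16}+E+\sigma\sqrt{BJ}\Big).
\]
Since $\|\bu-\bu_{[s]}\|_1\le\|\bu-\bh_{[s]}\|_1$, we have $\|\bh-\bu_{[s]}\|_1\le2\|\bh-\bu\|_1+E$. The expected error after the round is therefore at most $\frac12\|\br\|_1+9E+8\sigma\sqrt{BJ}$. Iterating, and averaging $2^{15}Jm$ repetitions of each segment, gives \eqref{eq:l1}. The stated costs follow because $q$, $J$, and $\log B$ are at most $(2P\log L)^C$.

Now let $E=\sigma=0$, and let $X$ count the non-isolated sets in the support of $\br$. Buckets containing none of them leave no error. Every other bucket leaves at most its non-isolated sets, one isolated set, and one false output. Thus $\|\bh-\bu\|_0\le3X$. As $\bu$ has at most $s+3X$ nonzero entries, pruning changes at most $3X$ of them. The new residual has expected support size at most $6\E X\le\|\br\|_0/2$. After $R$ rounds, Markov's inequality gives the last claim.
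\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:hard}]
Apply one random permutation to the $\ell$ coordinates of all examples, so that the hidden set $S$ is uniform. Run Lemma \ref{le:window}, and prepend fresh input samples to fill a memory of length $L$. Write $c_n:=\prod_{k\in S}x_{n-k}$ and $\theta:=1/\sqrt s$.

The labels are first converted to nearly Gaussian outputs, in the manner of the rejection kernels of \cite{BBH18}. Let $\varphi$ be the standard normal density, and define
\[
\varphi_\theta(y):=\frac{\varphi(y-\theta)+\varphi(y+\theta)}2,\qquad
\kappa(y):=\frac{\tanh(\theta y)}{\epsilon}\,\mathbf{1}\{\theta|y|\le\epsilon\}.
\]
Independently draw $y_n'$ from the density $\varphi_\theta(y)(1+b_n\kappa(y))$. Since $\kappa$ is odd and $|\kappa|\le1$, this amounts to drawing a magnitude from $\varphi_\theta$ and then a biased sign. Given $S$ and the input, the $y_n'$ are independent with densities $\varphi_\theta(1+\epsilon c_n\kappa)$.

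Because $\epsilon/\theta\ge s^{1/6}/20$, removing the indicator from these densities changes the joint law in total variation by at most
\[
N\exp\big(-(s^{1/6}/20-1)^2/2\big)\le0.01
\]
for large $s$. Without the indicator, the density of $y_n'$ is
\begin{equation}\label{eq:mix}
\frac{1+c_n}2\,\varphi(y-\theta)+\frac{1-c_n}2\,\varphi(y+\theta).
\end{equation}
Under (as2), this is exactly $\mathcal{N}(\theta c_n,1)$. Under (as1), let $\zeta,\zeta'$ be independent signs with mean $c_n$, and let $Y:=(\zeta-c_n)(\zeta'-c_n)$. Then $\E Y=0$, $\E Y^2\le1$, and $|Y|\le4$. A Gaussian integral shows that the chi-square divergence of \eqref{eq:mix} from $\mathcal{N}(\theta c_n,1)$ equals
\[
\E\exp(\theta^2Y)-1\le\theta^4
\]
where $\exp(t)\le1+t+t^2$ for $|t|\le1$ was used. The Kullback--Leibler divergence of the whole record is thus at most $N/s^2$. By Pinsker's inequality, its total variation distance is at most $0.1$. In both cases, the simulated data are within $0.11$ of the ideal data $y_n'=\theta c_n+v_n$.

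Draw uniformly a family of $s-1$ distinct $P$-subsets of $[\ell]$, and add their monomials to $y_n'$ with coefficients $\theta$. With probability at least $0.99$, the family does not contain $S$. On this event, the ideal data form a benchmark instance. Given its support, $S$ is uniform on the support and independent of the data. The estimator therefore lists $S$ with probability at least $\frac23\cdot\frac12$. On the simulated data, when stopped after time $\mathsf{t}$, it lists $S$ with probability at least $0.33-0.11>1/5$.

Repeat the procedure ten times, and test all listed sets on $\mathcal{O}(\log s)$ fresh examples. The parity of $S$ has correlation $1/2$ with the label, and every other parity has correlation zero. By Hoeffding's inequality, the best candidate is $S$ with overall probability at least $2/3$. Simulation, addition of the monomials, and testing take $\mathcal{O}((N+L)Ps\log s)$ operations.
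\end{IEEEproof}

The last proof needs two tools. First, a polynomial $G$ of degree at most $d$ under a log-concave law satisfies $\|G\|_{L^t}\le(Ct)^d\|G\|_{L^2}$ for all $t\ge2$ \cite{CW01}. The joint law of the input and noise under (as1) is log-concave. Taking $t=\ln(100M)$ gives
\begin{equation}\label{eq:tail}
\Pr\big(|G|>(CP\log L)^d\|G\|_{L^2}\big)\le0.01/M.
\end{equation}
The second tool controls the overlap of the windows. Expand polynomials in the orthonormal basis formed by products of Legendre polynomials in the inputs and Hermite polynomials in the noise samples.

\begin{lemma}[Variance of shifted sums]\label{le:var}
Let $F_n$ be the time shifts of a polynomial $F_0$ of degree at most $d$. Suppose that every nonconstant basis function occurring in $F_0$ involves a variable at time $-k$ for some $k\in I$. Then $\Var(\frac1N\sum_{n=1}^NF_n)\le d\,|I|\Var(F_0)/N$.
\end{lemma}
\begin{IEEEproof}
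A nonconstant basis function of degree at most $d$ involves at most $d$ time instants. It can occur in $F_n$ only if $n-k$ is one of them for some $k\in I$, hence for at most $d|I|$ values of $n$. Apply the Cauchy--Schwarz inequality to its coefficient in $\sum_nF_n$, and sum over the basis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:upper}]
Put $\phi_S(n):=\prod_{k\in S}\sqrt3\,x_{n-k}$ and $a_S:=3^{-|S|/2}h_S$, so that $y_n=\sum_Sa_S\phi_S(n)+v_n$. The function $\rho(x):=\frac54(3x^2-1)$ satisfies $\E\rho=\E[x\rho]=0$ and $\E[3x^2\rho]=1$. For $1\le|I|\le P$, define
\[
F_n:=y_n^2\prod_{k\in I}\rho(x_{n-k}),\qquad
\hat W_I:=\frac1N\sum_nF_n,\qquad W_I:=\sum_{S\supseteq I}a_S^2.
\]
Averaging $F_0$ over $\{x_{-k}\}_{k\in I}$ gives $f_I^2$, where $f_I:=\sum_{S\supseteq I}a_S\phi_{S\setminus I}(0)$. In particular, $\E\hat W_I=W_I$.

The polynomial $F_0-f_I^2$ satisfies Lemma \ref{le:var} with the set $I$. By the moment inequality, its $L^2$ norm is at most $C_P$. The polynomial $f_I^2$ involves at most $Ps$ lags, and its $L^2$ norm is at most $C_PW_I$. Applying the lemma to each part shows that the standard deviation of $\hat W_I$ is at most $C_P(1+\sqrt s\,W_I)/\sqrt N$. Let $\tau:=3^{-P}\eta^2/(2s)$. By \eqref{eq:tail} with $d=4P$ and the assumption on $N$ in (i), with probability at least $0.99$,
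\[
|\hat W_I-W_I|\le(\tau+W_I)/4\qquad\text{for all }1\le|I|\le P.
\]

Start by keeping the empty set. Extend each kept set of size less than $P$ by every further lag, and keep an extension $I$ if $\hat W_I\ge\tau/2$. Every set with $W_I\ge\tau$ passes this test, so every $S$ with $a_S^2\ge\tau$ is reached. Every kept nonempty set has $W_I\ge\tau/5$. Since $\sum_IW_I\le2^P$, at most $1+5\cdot2^P/\tau$ sets are kept, which gives the running time.

For each kept set, let $\hat a_S:=\frac1N\sum_ny_n\phi_S(n)$, and set the other estimates to zero. The summand has mean $a_S$, has $L^2$ norm at most $C_P$, and involves at most $P(s+1)+1$ lags. By Lemma \ref{le:var} and \eqref{eq:tail}, with probability at least $0.99$, these averages have error at most $C_P\sqrt{s/N}\log^{2P}L$ simultaneously for all $S$. For a large enough $C_{P,\eta}$, the kept sets contribute at most $3^{-P}\eta^2/2$ to $\|\hat{\mathbf{a}}-\mathbf{a}\|_2^2$. The other sets contribute at most $s\tau=3^{-P}\eta^2/2$. Rescaling proves (i).

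For (ii), all monomials of the filter have order $P$. If $|S|=P$, averaging $y_0\phi_S(0)$ over $\{x_{-k}\}_{k\in S}$ gives the constant $a_S$. Lemma \ref{le:var} then applies with $I=S$. By \eqref{eq:tail}, all $\binom LP$ cross-correlations have error at most $C_P\log^{2P}L/\sqrt N$ with probability at least $0.99$. Under the assumption on $N$, this is less than half of $3^{-P/2}/\sqrt s$, so the $s$ largest of them give the support.
\end{IEEEproof}

\end{document}
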